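# A Compactness Proof of Quadratic Convergence of the SQP Method for Weakly Singular Hammerstein Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Alt, Sontag and Tröltzsch on local quadratic convergence of the SQP method for box-constrained optimal control of weakly singular Hammerstein equations. As in their work, the equation is affine in the control, the cost has a positive quadratic control term, and the Hessian of the Lagrange function is coercive on the solutions of the linearized equation. One compactness argument yields both the uniqueness of the SQP step and its quadratic error bound. No $L_2$ stability estimate and no bootstrapping are needed.

**AMS subject classification.** 49M15, 49K40, 45G05.

**Keywords.** Sequential quadratic programming, optimal control, weakly singular integral equations, control constraints, compactness.

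## 1. Introduction

The SQP method replaces a nonlinear control problem by a sequence of linear-quadratic ones. Its local analysis in function spaces was developed by ALT [1] and ALT and MALANOWSKI [2], among others. A basic obstacle is that the second order condition holds in $L_2$, whereas the Taylor remainders are small only in stronger norms.

ALT, SONTAG and TRÖLTZSCH [3, Theorems 4.6 and 5.1] proved local quadratic convergence for weakly singular Hammerstein equations. They show that coercivity persists near the solution and derive Hölder estimates for the subproblems. They then introduce a second family of quadratic problems, prove its Lipschitz stability in $L_2$, and raise the exponent by bootstrapping.

Later proofs usually rest on the strong regularity of ROBINSON [12] and the Newton method of JOSEPHY [11]; see DONTCHEV, HAGER, POORE and YANG [10] and TRÖLTZSCH [13]. This removes the Hölder estimates, but the stability of the perturbed problems still has to be verified. The recent analysis of a reduced SQP method by CASAS and MATEOS [7] assumes a weaker second order condition together with strict complementarity. It also passes through persistence of coercivity, perturbed problems, an $L_2$ estimate and bootstrapping [7, Lemmas 2.7 and 3.2, Theorem 3.3].

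The proof below needs none of these four steps and no abstract convergence theorem. The subproblem has a solution by compactness, whether or not it is convex. We then prove one inequality, Lemma 3.2, by contradiction and directly in the supremum norm. Applied to two solutions of the subproblem, it shows that they coincide. Applied to a solution and the reference point, it bounds the error by a Taylor remainder. Under the hypotheses of [3], this gives their theorem in full. It also shows that their additional affine-linearity assumption for the $L_p$ version is unnecessary. Since the argument is indirect, it gives no explicit constants.

The ingredients have precedents. The separation of solvability from the error estimate is found in BONNANS [5], whose finite-dimensional analysis is the closest in spirit, and in CIBULKA, DONTCHEV and KRUGER [9]. To normalize a sequence, show by the second order condition that its weak limit vanishes, and then recover strong convergence is a familiar device in $L_2$; see BONNANS and SHAPIRO [6] and CASAS and TRÖLTZSCH [8]. Our contribution is to apply this device in the supremum norm to the whole optimality system, in a form that gives uniqueness and the rate together. No result of these papers is used in the proofs. Two elementary facts about the data are proved in the Appendix.

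## 2. The Control Problem

We study the problem

$$
\text{(P)}\qquad
\begin{aligned}
&\text{minimize } f(x,u)=\int_0^T\varphi(t,x(t),u(t))\,dt\\
&\text{subject to } x(t)=\int_0^t k(t,s)\,b(s,x(s),u(s))\,ds,\quad x\in C,\quad u\in U^{\rm ad}.
\end{aligned}
$$

Here $C=C[0,T]$, $L_p=L_p(0,T)$ and $U^{\rm ad}=\{u\in L_\infty:|u|\le1\text{ a.e.}\}$. The following assumptions are implied by those of [3].

**(A1)** We have $\varphi=\varphi_1(t,x)+\varphi_2(t,x)u+\lambda u^2$ with $\lambda>0$, and $b=b_1(t,x)+b_2(t,x)u$. The functions $\varphi_i,b_i$ are measurable in $t$ and of class $C^2$ in $x$.

**(A2)** On each set $[0,T]\times[-M,M]$, the functions $\varphi_i,b_i$ and their first two $x$-derivatives are bounded, and Lipschitz in $x$ uniformly in $t$.

**(A3)** For $0\le s<t\le T$ the kernel is continuous and $|k(t,s)|\le c_0(t-s)^{-\alpha}$, where $0<\alpha<1$.

Fix an exponent $p$ with

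$$\frac1{1-\alpha}<p\le\infty. \tag{2.1}$$

We write $(g,h)=\int_0^Tgh\,dt$, suppress the argument $t$ where possible, and put

$$(Kg)(t)=\int_0^tk(t,s)g(s)\,ds,\qquad (K^\star g)(t)=\int_t^Tk(s,t)g(s)\,ds.$$

By Lemma 5.1, both operators are compact from $L_p$ to $C$, and $(Kg,h)=(g,K^\star h)$.

With $v=(x,u)$ and the Hamiltonian $H(x,u,q)=\varphi(x,u)+q\,b(x,u)$, the Lagrange function is

$$\mathcal L(v,y)=f(v)-(y,x-Kb(v))=\int_0^TH(x,u,K^\star y)\,dt-(y,x).$$

The iterates $w=(x,u,y)$, the arguments $z=(x,u,q)$ of $H$, and the residuals will lie in the spaces

$$W=C\times L_p\times L_p,\qquad Z=C\times L_p\times C,\qquad R=L_p\times L_\infty\times L_p,$$

respectively. Each carries the sum of the norms of its factors. For a triple $z$, we let $\|z\|_\infty$ be the sum of the three supremum norms.

The pointwise gradient and Hessian of $H$ with respect to $z$ are

$$
H'=\begin{pmatrix}H_x\\H_u\\b\end{pmatrix},\qquad
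H''=\begin{pmatrix}H_{xx}&H_{xu}&b_x\\H_{xu}&2\lambda&b_u\\b_x&b_u&0\end{pmatrix}. \tag{2.2}
$$

The control enters $H''$ only through $H_{xx}$ and $b_x$, and it does so affinely. Thus, for $z\in Z$, these entries lie in $L_p$ and the others in $L_\infty$. If $u$ is bounded, all entries are bounded.

Throughout, $w_0=(v_0,y_0)=(x_0,u_0,y_0)$ consists of a feasible pair and a *Lagrange multiplier* $y_0\in L_\infty$ for it. This means that $\mathcal L_x(w_0)=0$ and $(\mathcal L_u(w_0),u-u_0)\ge0$ for all $u\in U^{\rm ad}$. In [3] the pair $v_0$ is optimal, but we only use these first order conditions.

They have the same form for (P) and for its subproblems. Call a pair $(z,\ell)\in Z\times R$, with $z=(x,u,q)$ and $\ell=(\ell_1,\ell_2,\ell_3)$, *stationary* if

$$x=K\ell_3,\qquad q=K^\star\ell_1,\qquad u\in U^{\rm ad},\qquad(\ell_2,\tilde u-u)\ge0\quad\forall\tilde u\in U^{\rm ad}. \tag{2.3}$$

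For $z_0=(x_0,u_0,K^\star y_0)$, the conditions on $w_0$ say that

$$(z_0,H'(z_0))\text{ is stationary and }y_0=H_x(z_0). \tag{2.4}$$

Finally, we impose the second order condition of [3], which we need only for bounded directions.

**(SSC)** For some $\delta>0$,

$$Q(\xi,\eta):=\int_0^T\big\{H_{xx}(z_0)\xi^2+2H_{xu}(z_0)\xi\eta+2\lambda\eta^2\big\}\,dt\ \ge\ \delta\,(\|\xi\|_2+\|\eta\|_2)^2$$

whenever $(\xi,\eta)\in C\times L_\infty$ and $\xi=K(b_x(v_0)\xi+b_u(v_0)\eta)$.

## 3. Solvability and stability of the quadratic problems

Given $w=(v_w,y_w)=(x_w,u_w,y_w)\in W$, put $z_w=(x_w,u_w,K^\star y_w)\in Z$. The SQP subproblem at $w$ is

$$
(\mathrm{QP})_w\qquad
\begin{aligned}
&\text{minimize } F(v)=\int_0^T\Big\{\varphi_v(v_w)(v-v_w)+\tfrac12H_{vv}(z_w)[v-v_w,v-v_w]\Big\}\,dt\\
&\text{subject to } x=K\big(b(v_w)+b_v(v_w)(v-v_w)\big),\quad v=(x,u)\in C\times U^{\rm ad}.
\end{aligned}
$$

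The terms of the integrand that contain $\lambda$ add up to $\lambda u^2-\lambda u_w^2$. We drop the term $-\lambda u_w^2$, which does not depend on $v$. Then $F$ is finite even if $p<2$, and it has the form

$$F(v)=\lambda\|u\|_2^2+\int_0^T(a_0+a_1x+a_2x^2+a_3u+a_4xu)\,dt,\qquad a_i\in L_p. \tag{3.1}$$

Let $\bar v=(\bar x,\bar u)$ be feasible, and let $(g_1,g_2)=\varphi_v(v_w)+H_{vv}(z_w)(\bar v-v_w)$ be the gradient of $F$ at $\bar v$. It lies in $L_p\times L_\infty$, because $u_w$ cancels in $g_2$. A *Lagrange multiplier* for $\bar v$ is a function $\bar y\in L_p$ with

$$\bar y=g_1+b_x(v_w)K^\star\bar y,\qquad\big(g_2+b_u(v_w)K^\star\bar y,\ u-\bar u\big)\ge0\quad\forall u\in U^{\rm ad}. \tag{3.2}$$

Put

$$\bar z=(\bar x,\bar u,K^\star\bar y),\qquad\bar\ell=H'(z_w)+H''(z_w)(\bar z-z_w). \tag{3.3}$$

By (2.2), the components of $\bar\ell$ are

$$g_1+b_x(v_w)K^\star\bar y,\qquad g_2+b_u(v_w)K^\star\bar y,\qquad b(v_w)+b_v(v_w)(\bar v-v_w).$$

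Hence $\bar\ell\in R$, and feasibility together with (3.2) says that

$$(\bar z,\bar\ell)\text{ is stationary and }\bar y=\bar\ell_1. \tag{3.4}$$

**Lemma 3.1** *Assume* (A1)–(A3) *and* (2.1). *For every $w\in W$, Problem $(\mathrm{QP})_w$ has a solution, and each solution has exactly one Lagrange multiplier.*

*Proof.* In this proof $b_x$ and $b_u$ are evaluated at $v_w$. By Lemma 5.1(b), each $u\in U^{\rm ad}$ determines exactly one feasible state, and these states are bounded in $C$. The argument of $K$ in the constraint is therefore bounded in $L_p$. Since $K$ is compact, there is a minimizing sequence with $x_n\to\bar x$ in $C$ and $u_n\to\bar u\in U^{\rm ad}$ weakly\* in $L_\infty$. The limit is feasible by Lemma 5.1(a). In (3.1) the integral converges and the first term is weakly lower semicontinuous. So the limit is a solution.

Now let $\bar v$ be any solution. By Lemma 5.1(b), exactly one $\bar q\in C$ satisfies $\bar q=K^\star(g_1+b_x\bar q)$. Thus $\bar y=g_1+b_x\bar q$ is the only solution of the equation in (3.2). For $u\in U^{\rm ad}$ with feasible state $x$, put $(\xi,\eta)=(x,u)-\bar v$. Then $\xi=K(b_x\xi+b_u\eta)$, and so

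$$(g_1,\xi)=(\bar y,\xi)-(\bar q,b_x\xi)=(\bar q,b_u\eta).$$

The feasible set is convex, so $0\le(g_1,\xi)+(g_2,\eta)=(g_2+b_u\bar q,u-\bar u)$. □

The next lemma is the only place where (SSC) is used.

**Lemma 3.2** *Assume* (A1)–(A3), (2.1) *and* (SSC). *There are $\varepsilon\in(0,1]$ and $\kappa>0$ such that*

$$\|z-z'\|_\infty+\|\ell-\ell'\|_R\ \le\ \kappa\,\|\ell-\ell'-H''(\hat z)(z-z')\|_R \tag{3.5}$$

*for all stationary pairs $(z,\ell)$, $(z',\ell')$ and all $\hat z\in Z$ with $\|\hat z-z_0\|_Z\le\varepsilon$.*

*Proof.* The differences $e=(\xi,\eta,\zeta)=z-z'$ and $m=\ell-\ell'$ satisfy

$$\xi=Km_3,\qquad\zeta=K^\star m_1,\qquad m_2\eta\le0\ \text{ a.e.} \tag{3.6}$$

To see the inequality, take $\tilde u=u'$ on a measurable set $E$ and $\tilde u=u$ elsewhere in (2.3). Exchanging the two pairs and adding gives $\int_Em_2\eta\,dt\le0$.

Suppose that (3.5) fails for $\varepsilon=1/n$ and $\kappa=n$, for every $n$. The relations (3.6) are invariant under scaling. We therefore obtain $\hat z^n\to z_0$ in $Z$ and solutions $(e^n,m^n)$ of (3.6) with

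$$\|e^n\|_\infty+\|m^n\|_R=1,\qquad\|m^n-H''(\hat z^n)e^n\|_R\to0. \tag{3.7}$$

From now on all derivatives are evaluated at $z_0$. The matrix $A=H''(z_0)$ has bounded entries, and Lemma 5.2 gives

$$\|m^n-Ae^n\|_R\to0. \tag{3.8}$$

*Passage to the limit.* Since $K$ and $K^\star$ are compact, we may assume that $\xi^n\to\xi$ and $\zeta^n\to\zeta$ in $C$, and that $\eta^n\to\eta$ weakly\* in $L_\infty$. Now let $e=(\xi,\eta,\zeta)$ denote this limit and put $m=Ae$. By (3.8) and Lemma 5.1(a), we again have $\xi=Km_3$ and $\zeta=K^\star m_1$. The middle row of (3.8) shows that

$$h^n:=m^n_2-2\lambda\eta^n\ \longrightarrow\ h:=H_{xu}\xi+b_u\zeta\quad\text{in }L_\infty,$$

and the inequality in (3.6) reads

$$2\lambda(\eta^n)^2\le-h^n\eta^n\quad\text{a.e.} \tag{3.9}$$

Integrating and using weak lower semicontinuity, we get $2\lambda\|\eta\|_2^2\le-(h,\eta)$, that is, $(m_2,\eta)\le0$.

*The limit is zero.* We have $(m_1,\xi)=(m_1,Km_3)=(\zeta,m_3)$. Writing out $m=Ae$ by means of (2.2), we find

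$$Q(\xi,\eta)=(m_1,\xi)+(m_2,\eta)-(m_3,\zeta)=(m_2,\eta)\le0.$$

Since $\xi=Km_3=K(b_x\xi+b_u\eta)$, condition (SSC) forces $\xi=\eta=0$. Then $\zeta=K^\star(b_x\zeta)$, and so $\zeta=0$ by Lemma 5.1(b).

*The convergence is uniform.* Now $h=0$, and (3.9) gives $2\lambda\|\eta^n\|_\infty\le\|h^n\|_\infty\to0$. Thus $\|e^n\|_\infty\to0$, and $\|m^n\|_R\to0$ by (3.8). This contradicts (3.7). □

## 4. Quadratic convergence of the method

**Theorem 4.1** *Assume* (A1)–(A3) *and* (2.1), *and let $w_0$ satisfy* (2.4) *and* (SSC). *There are $r,\nu>0$ with the following property. For every $w\in W$ with $\|w-w_0\|_W\le r$, Problem $(\mathrm{QP})_w$ has a unique solution $(\bar x,\bar u)$ with a unique Lagrange multiplier $\bar y$, and $\bar w=(\bar x,\bar u,\bar y)$ satisfies*

$$\|\bar w-w_0\|_W+\|\bar u-u_0\|_\infty\le\nu\,\|w-w_0\|_W^2. \tag{4.1}$$

*Proof.* Put $d=z_w-z_0$. Since $K^\star:L_p\to C$ is bounded, $\|d\|_Z\le c\|w-w_0\|_W$ with a fixed $c>0$. Choose $r=\varepsilon/c$, so that Lemma 3.2 applies with $\hat z=z_w$.

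By Lemma 3.1, a solution exists and every solution has a multiplier. By (3.3) and (3.4), two solutions with their multipliers give stationary pairs satisfying $\bar\ell-\bar\ell'=H''(z_w)(\bar z-\bar z')$. The right-hand side of (3.5) vanishes for these pairs, which proves uniqueness.

Next, apply (3.5) to $(\bar z,\bar\ell)$ and $(z_0,H'(z_0))$. The expression on the right is

$$
\begin{aligned}
\rho&=\bar\ell-H'(z_0)-H''(z_w)(\bar z-z_0)\\
&=H'(z_w)-H'(z_0)-H''(z_w)d
=\int_0^1\big[H''(z_0+sd)-H''(z_0+d)\big]d\;ds,
\end{aligned}
$$

where the last identity holds pointwise in $t$. Inserting $\pm H''(z_0)$ in the bracket and using Lemma 5.2, we obtain $\|\rho\|_R\le2L\|d\|_Z^2$. The first component of $\bar\ell-H'(z_0)$ is $\bar y-y_0$. Hence

$$\|\bar x-x_0\|_\infty+\|\bar u-u_0\|_\infty+\|\bar y-y_0\|_p\le2\kappa Lc^2\,\|w-w_0\|_W^2.$$

Since $\|\cdot\|_p\le T^{1/p}\|\cdot\|_\infty$, this implies (4.1). □

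The SQP method starts from some $w_1\in W$ and takes for $w_{j+1}$ the solution of $(\mathrm{QP})_{w_j}$ together with its multiplier.

**Theorem 4.2** *Under the assumptions of Theorem 4.1, let $\gamma>0$ satisfy $\theta:=\nu\gamma<1$ and $\gamma\theta\le r$. If $\|w_1-w_0\|_W\le\gamma\theta$, then the SQP sequence exists, is unique, and satisfies*

$$\|w_j-w_0\|_W\le\gamma\,\theta^{2^j-1}\le\gamma\theta\qquad(j\ge1).$$

*Proof.* The bound holds for $j=1$. If it holds for $j$, then Theorem 4.1 determines $w_{j+1}$ uniquely and gives $\|w_{j+1}-w_0\|_W\le\nu\gamma^2\theta^{2^{j+1}-2}=\gamma\theta^{2^{j+1}-1}$. □

**Remark.** Theorems 4.6 and 5.1 of [3] are stated in $C\times L_{\bar p}\times L_{\bar p}$. There $\bar p$ may be a finite exponent greater than $1/(1-\alpha)$ if $\varphi_2$ and $b_2$ are affine in $x$, and $\bar p=\infty$ otherwise. Both cases follow from Theorems 4.1 and 4.2 with $p=\bar p$. Here every exponent in (2.1) is allowed, whether or not $\varphi_2$ and $b_2$ are affine. The control $u_w$ need not be admissible, and for finite $p$ it need not be bounded. ◇

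## 5. Appendix

The first lemma is classical. The weighted norm in its proof goes back to BIELECKI [4].

**Lemma 5.1** *Assume* (A3) *and* (2.1).

(a) *The operators $K,K^\star:L_p\to C$ are compact, and $(Kg,h)=(g,K^\star h)$ for $g,h\in L_p$. If $g_n\to g$ weakly\* in $L_\infty$, then $Kg_n\to Kg$ and $K^\star g_n\to K^\star g$ pointwise.*

(b) *For $a\in L_p$, the maps $\xi\mapsto\xi-K(a\xi)$ and $\xi\mapsto\xi-K^\star(a\xi)$ are boundedly invertible on $C$.*

*Proof.* The conjugate exponent $p'$ satisfies $\alpha p'<1$.

(a) Let $\chi:\mathbb R\to[0,1]$ be continuous, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. The kernel $k(t,s)\chi(n(t-s))$, extended by zero, is continuous on $[0,T]^2$. Its integral operator $K_n:L_p\to C$ is compact by the Arzelà–Ascoli theorem. Hölder's inequality gives

$$\sup_t|(Kg-K_ng)(t)|\le c_0\Big(\int_0^{2/n}\tau^{-\alpha p'}d\tau\Big)^{1/p'}\|g\|_p.$$

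So $K$ maps into $C$ and is a norm limit of compact operators. The same argument applies to $K^\star$. The duality formula follows from Fubini's theorem. The last assertion holds because $k(t,\cdot)$ and $k(\cdot,t)$ are integrable.

(b) Give $C$ the equivalent norm $\max_te^{-\sigma t}|\xi(t)|$. By Hölder's inequality, the operator $\xi\mapsto K(a\xi)$ then has norm at most

$$c_0\|a\|_p\Big(\int_0^T\tau^{-\alpha p'}e^{-\sigma p'\tau}d\tau\Big)^{1/p'}.$$

This is less than $1$ for large $\sigma$, so the Neumann series converges. For $K^\star$ use the weight $e^{\sigma t}$. □

**Lemma 5.2** *Assume* (A1) *and* (A2). *There is a constant $L$ such that*

$$\|(H''(z)-H''(z_0))e\|_R\le L\,\|z-z_0\|_Z\,\|e\|_Z$$

*for all $z,e\in Z$ with $\|z-z_0\|_Z\le1$.*

*Proof.* Each entry of $H''$ has the form $a(t,x,q)+\tilde a(t,x,q)u$, with $\tilde a=0$ in the middle row and the middle column. On bounded sets, $a$ and $\tilde a$ are bounded, and Lipschitz in $(x,q)$ uniformly in $t$. The corresponding entry of $H''(z)-H''(z_0)$ equals

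$$[a(x,q)-a(x_0,q_0)]+[\tilde a(x,q)-\tilde a(x_0,q_0)]u_0+\tilde a(x,q)(u-u_0),\qquad q_0=K^\star y_0.$$

Its $L_p$-norm is at most $c\|z-z_0\|_Z$. In the middle row and column the same bound holds in $L_\infty$, and the central entry is zero.

Let $e=(\xi,\eta,\zeta)$. In the first and third rows, $\eta\in L_p$ is multiplied by an $L_\infty$ entry, and $\xi,\zeta\in C$ by $L_p$ entries. In the middle row only $\xi$ and $\zeta$ occur, multiplied by $L_\infty$ entries. This gives the estimate in $R=L_p\times L_\infty\times L_p$. □
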